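# Optimally Correlated Subsampling for Differentially Private Hyperparameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private hyperparameter tuning repeats an $\varepsilon$-DP training algorithm a random number of times and releases the best run. For a truncated negative binomial number of runs with shape $\eta$, this costs $(2+\eta)\varepsilon$. Koskela and Kulkarni (2023) lower the cost by giving all runs the same random fraction $q$ of the data. We ask how much the subsets given to different runs should overlap, and we solve this problem exactly for pure DP. The best privacy factor valid for all $\varepsilon$ is $\max\{1,(2+\eta)q\}$, and a two-stage sampling scheme attains it. When $q\ge 1/(2+\eta)$, the only correlation between runs that attains it is $\eta/((\eta+1)(\eta+4))$. For example, discard one sixth of the data and give each run a fresh two fifths of the remainder. The $3\varepsilon$-DP algorithm of Liu and Talwar then becomes $\varepsilon$-DP for every $\varepsilon$. Neither shared nor independent subsets achieve this for any fixed $q>0$. We also find the optimal scheme for each given $\varepsilon$. Its overhead is at most an additive constant depending only on $q<1$ and $\eta$.

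## 1 Introduction

Our goal is to find the most private way of distributing data among the runs of a tuning algorithm, when each run is to receive a prescribed fraction of it. That fraction determines the computational cost of a run and how closely the run resembles training on the full dataset. The dependence between the subsets affects neither, so we are free to choose it for privacy.

Koskela and Kulkarni (2023) draw one Poisson subsample, with ratio $q$, and evaluate every candidate on it. Combined with the $3\varepsilon$-DP tuning algorithm of Liu and Talwar (2019), this costs $\log(1-q+qe^{3\varepsilon})$. For large $\varepsilon$ this is about $3\varepsilon+\log q$, so the factor three survives. The obvious alternative is an independent subsample for each run. We show that this costs $2\varepsilon+O(1)$.

The optimum lies strictly between these two choices and costs $\varepsilon+O(1)$. With $q=1/3$ and $\varepsilon=4$, shared subsets cost $10.90$, independent subsets cost $6.27$, and subsets with correlation $1/10$ cost $3.93$.

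### 1.1 Related Work on Tuning and Subsampling

Papernot and Steinke (2022) generalized the algorithm of Liu and Talwar (2019) to a family with cost $(2+\eta)\varepsilon$ and gave Rényi DP (RDP) bounds. Koskela, Redberg and Wang (2024) gave bounds in terms of privacy profiles. Cohen et al. (2023) and Ghazi et al. (2025) approach the factor two by randomly dropping runs. Liu and Talwar (2019) and Talwar (2024) prove lower bounds for algorithms that compete with candidates trained on the full dataset. Our candidates are trained on subsamples, so those bounds do not conflict with ours.

Dong and Özgür (2026) study the analogous design problem for the iterations of DP-SGD, all of which are released. There it is optimal, at both extremes of the noise level, to remove all variation in how often records participate. When only the best run is released, we find that such variation is necessary if $\eta>0$.

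We use two ideas from earlier work. The formula for the density of the best run, and the way we bound it, come from Papernot and Steinke (2022). Ghazi et al. (2024) observed that subsampling turns a one-sided privacy guarantee into a two-sided one, and this is the role of our first sampling stage.

### 1.2 Our Contributions

- We compute the exact pure DP cost of two-stage subsampling and prove that every way of coupling the subsets is dominated by a two-stage scheme (Thms. 6 and 7).
- We determine the optimal privacy factor, the correlation needed to attain it, and the optimal scheme for each given $\varepsilon$ (Thms. 8 and 9).
- We give approximate DP and RDP bounds, and a method that tunes and trains a final model with no increase in $\varepsilon$ (Sections 3.5 and 3.6).
- For a Poisson or large fixed number of runs, we preserve $\varepsilon$ at the price of an extra term $O(e^{-1/q})$ in $\delta$. In the Poisson case we show that the exponent is asymptotically optimal (Thm. 13).

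## 2 Background: DP and DP Hyperparameter Tuning

Two datasets are neighbors if they have the form $X$ and $X\cup\{x\}$. A Poisson subsample with ratio $q$ keeps each record independently with probability $q$.

**Definition 1.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is *$(\varepsilon,\delta)$-DP* if its output distributions on neighbors are $(\varepsilon,\delta)$-close, and *$\varepsilon$-DP* if this holds with $\delta=0$. It is *$(\alpha,\varepsilon)$-RDP* if their Rényi divergence $D_\alpha$ is at most $\varepsilon$ in both directions.

We always assume $\delta<1$.

**Lemma 2** (Kairouz et al., 2015; Murtagh and Vadhan, 2016). *If $P,P'$ are $(\varepsilon,\delta)$-close, then $P=(1-\delta)P_0+\delta P_1$ and $P'=(1-\delta)P_0'+\delta P_1'$ for some distributions such that $P_0,P_0'$ are $(\varepsilon,0)$-close.*

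A *base mechanism* $Q$ draws hyperparameters, trains a model, and outputs both together with a real-valued score. The tuning algorithm runs $Q$ a random number $K$ of times and returns the output with the highest score, breaking ties uniformly at random.

Except in Section 4, $K$ has the truncated negative binomial distribution $\mathcal D_{\eta,\gamma}$, with $\eta\ge0$ and $0<\gamma<1$:
$$
\mathbb P(K=k)\propto(1-\gamma)^k\,\Gamma(k+\eta)/k!,\qquad k\ge1 .
$$
The case $\eta=1$ is the geometric distribution used by Liu and Talwar. We write $m=\mathbb EK$ and $s=1+\eta$. The generating function $\varphi(u)=\mathbb Eu^K$ satisfies
$$
\varphi'(1-T)=\frac{m\gamma^s}{(\gamma+(1-\gamma)T)^s}.\tag{2.1}
$$

**Theorem 3.** *Suppose every run uses the full dataset.*

*(a)* (Papernot and Steinke, 2022) *If $Q$ is $\varepsilon$-DP, then tuning is $(2+\eta)\varepsilon$-DP.*

*(b)* (Koskela et al., 2024) *If $Q$ is both $(\varepsilon,\delta)$-DP and $(\varepsilon_1,\delta_1)$-DP, then tuning is $(\varepsilon+s\log\ell,\ m\delta)$-DP, where $\ell=e^{\varepsilon_1}+(1-\gamma)\delta_1/\gamma$.*

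## 3 DP Hyperparameter Tuning with Correlated Subsets

Fix $\eta\ge0$ and $0<q<1$. We optimize over the following class.

**Definition 4.** A *$q$-scheme* is a rule that, given $X$ and $K=k$, draws subsets $X_1,\dots,X_k\subseteq X$, each of which is marginally a Poisson subsample with ratio $q$. Their joint law is arbitrary. It may depend on $k$ and $\gamma$, but not on $Q$. Tuning returns the best of $Q(X_1),\dots,Q(X_k)$, run with independent internal randomness.

We write $\operatorname{cost}(\varepsilon)$ for the least $\varepsilon'$ such that tuning is $\varepsilon'$-DP for every $\gamma$ and every $\varepsilon$-DP mechanism $Q$.

A scheme has *overlap* $\theta$ if $\mathbb P(x\in X_j\mid x\in X_i)=\theta$ whenever $i\ne j$. The two membership indicators then have correlation $(\theta-q)/(1-q)$. A general scheme need not have a constant overlap.

### 3.1 Our Method: Two-Stage Subsampling

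Choose $\theta\in[q,1]$ and put $r=q/\theta$.

1. Draw a *pool* $X_0$, a Poisson subsample of $X$ with ratio $r$.
2. Draw $K$.
3. Draw $X_1,\dots,X_K$ independently, as Poisson subsamples of $X_0$ with ratio $\theta$.
4. Release only the best of $Q(X_1),\dots,Q(X_K)$.

This is a $q$-scheme with overlap $\theta$. The choice $\theta=1$ gives the shared subset of Koskela and Kulkarni, and $\theta=q$ gives independent subsets.

The two stages protect against different effects. A new record can make an output more likely to win by weakening its competitors. The second stage limits this, because each competitor misses the record with probability $1-\theta$. The record can also suppress an output by strengthening its competitors. The first stage limits this, because with probability $1-r$ the record is not in the pool.

### 3.2 Computational Cost and Utility

All $q$-schemes have the same expected training cost. The input of each run also has the same law under every scheme, so rules for extrapolating hyperparameters from a fraction $q$ of the data can be used unchanged. Leaving the shared subset can only improve the best score.

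**Lemma 5.** *For every $\theta$, the score returned by the two-stage scheme stochastically dominates the score returned with a shared subset.*

*Proof.* Let $F(S)$ be the probability that $Q(S)$ has score at most $\tau$. The returned score is at most $\tau$ with probability $\mathbb E\,\varphi(\mathbb E[F(X_1)\mid X_0])$. Since $\varphi$ is convex, this is at most $\mathbb E\,\varphi(F(X_1))$, which is the corresponding probability for a shared subset. ∎

### 3.3 Privacy Analysis

For $z>0$ and $t\in[0,1]$, define
$$
\psi_z(t)=\frac{1-t+t/z}{(1-t+tz)^{s}},\qquad
\Phi_\theta(z)=1-\frac q\theta+\frac q\theta\,\psi_z(\theta),
$$
and put
$$
L_\theta(\varepsilon)=\max\big\{\log\Phi_\theta(e^{-\varepsilon}),\ -\log\Phi_\theta(e^{\varepsilon})\big\}.\tag{3.1}
$$

**Theorem 6.** *If $Q$ is $(\varepsilon,\delta)$-DP, then two-stage tuning with overlap $\theta$ is $(L_\theta(\varepsilon),\,qm\delta)$-DP.*

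**Theorem 7.** *For every $q$-scheme there is a $\theta\in[q,1]$ such that $\operatorname{cost}(\varepsilon)\ge L_\theta(\varepsilon)$ for all $\varepsilon>0$. If the scheme has a constant overlap, this holds with $\theta$ equal to that overlap.*

The proofs are in Appendices A and B. Together the theorems show that (3.1) is the exact cost of the two-stage scheme. They also show that every scheme is dominated, at all $\varepsilon$ simultaneously, by a single two-stage scheme.

### 3.4 The Optimal Overlap

The following is our main result. It and Thm. 9 are proved in Appendix C.

**Theorem 8.** *Let*
$$
\bar q=\max\Big\{q,\frac1{2+\eta}\Big\},\qquad c=(2+\eta)\bar q,\qquad
\rho=\frac{\eta}{(\eta+1)(\eta+4)},\qquad \theta^*=\bar q+\rho(1-\bar q).
$$

*(a) For all $\varepsilon\ge0$ we have $L_{\theta^*}(\varepsilon)\le c\varepsilon$. If $q\le1/(2+\eta)$, then moreover*
$$L_{\theta^*}(\varepsilon)\le\log\big(1+(2+\eta)q(e^\varepsilon-1)\big).$$

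*(b) For $c'<c$, the bound $\operatorname{cost}(\varepsilon)\le c'\varepsilon$ cannot hold for all $\varepsilon$, even if a different $q$-scheme is used for each $\varepsilon$.*

*(c) Let $q\ge1/(2+\eta)$. If a $q$-scheme with constant overlap has $\operatorname{cost}(\varepsilon)\le c\varepsilon$ for all $\varepsilon$, then its correlation is exactly $\rho$.*

Thus $1/(2+\eta)$ is the largest data fraction at which tuning preserves every $\varepsilon$. At that fraction $\theta^*=2/(4+\eta)$. For geometric $K$ this gives $r=5/6$ and $\theta^*=2/5$.

By comparison, as $\varepsilon\to\infty$, shared subsets cost $L_1(\varepsilon)=(2+\eta)\varepsilon+O(1)$ and independent subsets cost $L_q(\varepsilon)=(1+\eta)\varepsilon+O(1)$. When $\eta>0$, neither preserves every $\varepsilon$ at any $q>0$.

If $\varepsilon$ is known, the overhead can be made additive even when each run sees most of the data.

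**Theorem 9.** *For $\varepsilon>0$, the least cost of any $q$-scheme is $L^*(\varepsilon)=\min_{\theta\in[q,1]}L_\theta(\varepsilon)$. If $\eta>0$, the minimizer lies in $(q,1)$ and is the unique solution of $\Phi_\theta(e^{-\varepsilon})\Phi_\theta(e^\varepsilon)=1$. Furthermore,*
$$
L^*(\varepsilon)\le\varepsilon+(1+\eta)\log\frac2{1-q}\quad\text{for all }\varepsilon,
$$
*and*
$$
L^*(\varepsilon)=\varepsilon+\log\frac{q}{(1-q)^{1+\eta}}+o(1)\quad\text{as }\varepsilon\to\infty .
$$

### 3.5 RDP and Privacy Profiles

The overlap $\theta^*$ does not depend on $\varepsilon$, so Thms. 6 and 8 apply to every point of the privacy profile of $Q$ at once. This yields an RDP bound.

**Corollary 10.** *Let $q=1/(2+\eta)$ and $\theta=2/(4+\eta)$. If $Q$ is $(\alpha,\varepsilon)$-RDP, then two-stage tuning is $(\alpha,\varepsilon')$-RDP with*
$$
\varepsilon'=\frac1{\alpha-1}\log\Big(1+2qm\big(e^{(\alpha-1)\varepsilon}-1\big)\Big)\le\varepsilon+\frac{\log m}{\alpha-1}.
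$$

For mechanisms such as DP-SGD, it helps to use a second point of the profile, following Koskela et al. (2024).

**Theorem 11.** *Let $Q$ and $\ell$ be as in Thm. 3(b). Two-stage tuning is $(\log\max\{U,1/V\},\,qm\delta)$-DP, where*
$$
U=1-r+r\,\frac{1-\theta+\theta e^{\varepsilon}}{(1-\theta+\theta/\ell)^s},\qquad
V=1-r+r\,\frac{1-\theta+\theta e^{-\varepsilon}}{(1-\theta+\theta\ell)^s}.
$$
*If $\varepsilon>0$ and $\ell>1$, then some $\theta<1$ gives a strictly smaller bound than $\theta=1$.*

At $\theta=1$ the bound is $\log(1-q+qe^\varepsilon\ell^s)$, which is Thm. 3(b) followed by standard amplification by subsampling. Thm. 11 therefore improves on that combination for all nontrivial parameters. Both results are proved in Appendix D.

### 3.6 Training the Final Model

**Corollary 12.** *Suppose $w=(2+\eta)q<1$. Draw a Poisson subsample $Y\subseteq X$ with ratio $w$. Tune on $Y$ using the two-stage scheme with fraction $1/(2+\eta)$ and overlap $2/(4+\eta)$, and then train the final model on $X\setminus Y$. Suppose $Q$ is $(\varepsilon,\delta)$-DP, and so is the final training for each tuning output. Then releasing both outputs is $(\varepsilon,(1-w+qm)\delta)$-DP.*

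*Proof.* Condition on which records other than the added one belong to $Y$. With probability $w$, the added record affects only the tuning stage, which is $(\varepsilon,m\delta/(2+\eta))$-DP by Thms. 6 and 8. Otherwise it affects only the final training. Average the two guarantees. ∎

Each tuning run here sees a fraction $q$ of $X$. For a shared subset and $\delta=0$, the same averaging gives $\log(qe^{(2+\eta)\varepsilon}+(1-q)e^\varepsilon)$. The price of reducing this to $\varepsilon$ is that the final model sees a fraction $1-w$ of the data instead of $1-q$.

## 4 Dealing with a Poisson or Fixed Number of Runs

Koskela and Kulkarni use a Poisson number of runs, which makes the running time more predictable. In this case a pool containing half of the data suffices. If $K=0$, the algorithm returns a fixed symbol.

**Theorem 13.** *Let $q<1/2$ and $\theta=2q$, and let $Q$ be $(\varepsilon,\delta)$-DP.*

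*(a) If $K$ is Poisson with mean $\mu$, two-stage tuning is $(\varepsilon,\ q\mu\delta+e^{4-1/q})$-DP.*

*(b) If $K=k\ge q^{-2}$ is fixed, two-stage tuning is $(\varepsilon,\ qk\delta+e^{6-1/q})$-DP.*

*(c) Conversely, let $\varepsilon=q$ and $\beta<q^2e^{-2-1/q}$, and let $K$ be Poisson with sufficiently large mean. There is an $\varepsilon$-DP base mechanism for which no $q$-scheme makes tuning $(\varepsilon,\beta)$-DP.*

The proof is in Appendix E. For Poisson $K$, it follows that the largest data fraction turning $\varepsilon$-DP into $(\varepsilon,\beta)$-DP for all $\varepsilon$ and $\mu$ is $(1+o(1))/\log(1/\beta)$ as $\beta\to0$.

## 5 Numerical Comparison

The table evaluates (3.1) for geometric $K$. By Thms. 6 and 7, the entries are exact worst-case costs up to rounding. Tuning on the full dataset costs $3\varepsilon$.

| $q$ | Subsets | $\varepsilon=1$ | $\varepsilon=2$ | $\varepsilon=4$ | $\varepsilon=8$ |
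|---|---|---|---|---|---|
| 1/3 | shared | 2.00 | 4.91 | 10.90 | 22.90 |
| 1/3 | independent | 1.14 | 2.62 | 6.27 | 14.21 |
| 1/3 | two-stage, $\theta^*=0.4$ | **0.99** | **1.96** | **3.93** | **7.92** |
| 0.9 | shared | 2.90 | 5.89 | 11.89 | 23.89 |
| 0.9 | independent | 2.71 | 5.33 | 9.94 | 18.09 |
| 0.9 | two-stage, $\theta^*=0.91$ | **2.64** | **5.00** | **8.37** | **12.70** |

**Takeaways.** The overlap matters at moderate and large $\varepsilon$. As $\varepsilon\to0$, every overlap gives $(2+\eta)q\varepsilon+O(\varepsilon^2)$. The first stage need not discard much: in the last row it removes about 1% of the records, and at $\varepsilon=8$ this lowers the cost from 18.09 to 12.70.

## 6 Discussion

We have determined how the subsets used in private tuning should be coupled. A reduction in data by the factor $2+\eta$ cancels the privacy factor $2+\eta$ at every $\varepsilon$, provided the runs have the right correlation.

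The optimality statements concern add/remove neighbors, pure DP base mechanisms, selection of the highest score, and the worst case over the expected number of runs. For a small number of runs or a particular Gaussian privacy profile, our upper bounds hold, but we do not claim that they are optimal. Lemma 5 concerns the returned score. It does not guarantee that the selected hyperparameters transfer better to the full dataset, and we have not tested this experimentally.

## Appendix A. Proof of Thm. 6

**Reduction to two distributions.** Fix neighbors $X$ and $X\cup\{x\}$, and condition on the part of the pool that lies in $X$. This part has the same law for both datasets, so it suffices to prove the guarantee conditionally.

Let $S$ be a Poisson subsample of that part with ratio $\theta$. Let $P$ and $P'$ be the laws of $Q(S)$ and $Q(S\cup\{x\})$. They are $(\varepsilon,\delta)$-close. Attach an independent uniform tie-breaker to each output, so that ties have probability zero.

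For a distribution $G$, let $T_G(y)$ be the probability that a draw from $G$ beats $y$, and let $A_G$ be the law of the best of $K$ independent draws. Summing over $K$ and the index of the winner gives
$$
A_G(dy)=\varphi'\big(1-T_G(y)\big)\,G(dy).\tag{A.1}
$$
With $P_\theta=(1-\theta)P+\theta P'$, the two output laws are
$$
A=A_P,\qquad A'=(1-r)A_P+rA_{P_\theta}.
$$

**The case $\delta=0$.** Put $a=1-\theta+\theta e^\varepsilon$ and $b=1-\theta+\theta e^{-\varepsilon}$. Suppose that
$$
bG\le\widetilde G\le aG.\tag{A.2}
$$
Then $bT_G\le T_{\widetilde G}\le aT_G$. Since $b\le1\le a$, the ratio of $\gamma+(1-\gamma)T_{\widetilde G}$ to $\gamma+(1-\gamma)T_G$ also lies in $[b,a]$. By (2.1) and (A.1),
$$
ba^{-s}A_G\le A_{\widetilde G}\le ab^{-s}A_G .
$$
Here $ba^{-s}=\psi_{e^\varepsilon}(\theta)$ and $ab^{-s}=\psi_{e^{-\varepsilon}}(\theta)$. Therefore
$$
\Phi_\theta(e^\varepsilon)A_G\le(1-r)A_G+rA_{\widetilde G}\le\Phi_\theta(e^{-\varepsilon})A_G.\tag{A.3}
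$$
When $\delta=0$, take $G=P$ and $\widetilde G=P_\theta$.

**The case $\delta>0$.** Decompose $P,P'$ by Lemma 2 and set
$$
G=\frac{(1-\theta)P+\theta(1-\delta)P_0}{1-\theta\delta},\qquad
\widetilde G=\frac{(1-\theta)P+\theta(1-\delta)P_0'}{1-\theta\delta}.
$$
From $(1-\delta)P_0\le P$ we get $(1-\delta)P_0\le(1-\theta\delta)G$. Together with
$$(e^{-\varepsilon}-1)P_0\le P_0'-P_0\le(e^\varepsilon-1)P_0,$$
this gives (A.2). Moreover,
$$
P=(1-\theta\delta)G+\theta\delta P_1,\qquad P_\theta=(1-\theta\delta)\widetilde G+\theta\delta P_1'.
$$

For either mixture, the probability that some run uses the second component is $\kappa=1-\varphi(1-\theta\delta)\le\theta m\delta$. Conditioned on no run doing so, $K\sim\mathcal D_{\eta,\gamma'}$ with $1-\gamma'=(1-\gamma)(1-\theta\delta)$. Hence there are distributions $M,M'$ such that
$$
A_P=(1-\kappa)A_G+\kappa M,\qquad A_{P_\theta}=(1-\kappa)A_{\widetilde G}+\kappa M',
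$$
where $A_G,A_{\widetilde G}$ are formed with $\gamma'$. Let $\lambda=e^{L_\theta(\varepsilon)}\ge1$. By (A.3), for every event $E$,
$$
\begin{aligned}
A'(E)-\lambda A(E)&\le\kappa\big[(1-r-\lambda)M(E)+rM'(E)\big]\le r\kappa,\\
A(E)-\lambda A'(E)&\le\kappa\big[1-\lambda(1-r)\big]M(E)\le r\kappa .
\end{aligned}
$$
Finally, $r\kappa\le qm\delta$. ∎

## Appendix B. Proof of Thm. 7

A general scheme may behave differently for different values of $K$. We average over the scale of $K$ to extract a single distribution of participation rates, and then compare that distribution with a two-stage scheme.

Consider the neighbors $\emptyset$ and $\{x\}$. Given $K=k$, let $t_k$ be the fraction of runs that receive $x$, so that $\mathbb Et_k=q$. By a diagonal argument, choose a sequence $\gamma\to0$ along which the law of $t_k$ converges for every $k$. Once this limit is taken, $t_k$ refers to the limiting law.

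Fix $\varepsilon>0$ with finite cost, and fix $z\in\{e^{-\varepsilon},e^\varepsilon\}$.

**Step 1: a base mechanism.** Let $0<T<1/(1+e^\varepsilon)$. Let $Q$ output the scores $2,1,0$ with probabilities
$$
(T,\ \iota,\ 1-T-\iota)\quad\text{if $x$ is absent},\qquad
(zT,\ \iota/z,\ 1-zT-\iota/z)\quad\text{if $x$ is present}.
$$
The restriction on $T$ gives $e^{-\varepsilon}<(1-zT)/(1-T)<e^\varepsilon$, so $Q$ is $\varepsilon$-DP for small $\iota>0$.

If $j$ of $k$ runs receive $x$, the best score equals $1$ with probability
$$
(1-zT)^j(1-T)^{k-j}-(1-zT-\iota/z)^j(1-T-\iota)^{k-j}.
$$
Take the ratio of the probabilities of this outcome on $\{x\}$ and on $\emptyset$. Let $\iota\to0$ and then $\gamma\to0$. By (2.1),
$$
\frac{k\,\mathbb P(K=k)}{\varphi'(1-T)}=\omega_k(1-\gamma)^{k-1}(\gamma+(1-\gamma)T)^s,\qquad
\omega_k=\frac{\Gamma(k+\eta)}{\Gamma(k)\Gamma(s)}.
$$
Dominated convergence shows that the ratio tends to
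$$
R_z(T)=T^s\sum_{k\ge1}\omega_k\,
\mathbb E\left[\Big(\frac{1-t_k}{1-T}+\frac{t_k}{z(1-zT)}\Big)(1-zT)^{kt_k}(1-T)^{k(1-t_k)}\right].
$$
Consequently $|\log R_z(T)|\le\operatorname{cost}(\varepsilon)$.

**Step 2: small $T$.** Put $d_k=1-t_k+zt_k\in[e^{-\varepsilon},e^\varepsilon]$. As $T\to0$,
$$
R_z(T)=\sum_{k\ge1}\frac{(kT)^s}{k\,\Gamma(s)}\,
\mathbb E\big[(1-t_k+t_k/z)\,e^{-kTd_k}\big]+o(1).\tag{B.1}
$$
Indeed, $\omega_k\sim k^\eta/\Gamma(s)$, and the $k$th term of each series is $O\big(T(kT)^\eta\exp(-kTe^{-\varepsilon})\big)$. The terms with $kT\notin[1/J,J]$ therefore contribute arbitrarily little when $J$ is large, uniformly in small $T$. On the remaining range, the ratio of corresponding terms tends to one uniformly.

**Step 3: averaging over scales.** Average (B.1) over $T\in[e^{-2N},e^{-N}]$ with respect to the probability measure $dT/(NT)$. Let $Z$ be an independent Gamma variable with shape $s$ and scale one. After the substitution $v=kTd_k$, the average becomes
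$$
\frac1N\sum_{k\ge1}\frac1k\,
\mathbb E\Big[\psi_z(t_k)\,\mathbf 1\{e^NZ/d_k\le k\le e^{2N}Z/d_k\}\Big]+o(1)
$$
as $N\to\infty$.

The indicator can differ from $\mathbf 1\{e^N\le k\le e^{2N}\}$ only when $\log k$ is within $|\log Z|+\varepsilon$ of $N$ or $2N$. The sum of $1/k$ over these $k$ is at most $4(|\log Z|+\varepsilon)+2$, which has finite mean. Since $\psi_z$ is bounded, replacing the indicator changes the average by $O(1/N)$.

The average is thus $\int\psi_z\,d\nu_N+o(1)$, where $\nu_N$ is the mixture of the laws of $t_k$, for $e^N\le k\le e^{2N}$, with weights proportional to $1/k$. Let $\nu$ be a weak limit point of $(\nu_N)$ on $[0,1]$. It has mean $q$ and does not depend on $\varepsilon$ or $z$. By Step 1,
$$
\Big|\log\int\psi_z\,d\nu\Big|\le\operatorname{cost}(\varepsilon).\tag{B.2}
$$

**Step 4: comparison with two stages.** Write $\psi_z(t)=(1+ut)(1+vt)^{-s}$, where $u=1/z-1$ and $v=z-1$ have opposite signs. Then
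$$
\begin{aligned}
\psi_z''(t)&=s(s+1)v^2(1+ut)(1+vt)^{-s-2}-2suv(1+vt)^{-s-1}>0,\\
\psi_z'''(t)&=-s(s+1)(s+2)v^3(1+ut)(1+vt)^{-s-3}+3s(s+1)uv^2(1+vt)^{-s-2}.
\end{aligned}
$$
Both terms of $\psi_z'''$ have the sign of $1-z$. It follows that
$$
f_z(t)=\frac{\psi_z(t)-1}{t}=\int_0^1\psi_z'(t\xi)\,d\xi
$$
is strictly increasing, convex for $z<1$, and concave for $z>1$.

Let $\nu^*(dt)=t\,\nu(dt)/q$. This probability measure has mean $\theta=q^{-1}\int t^2\,d\nu\in[q,1]$, and
$$
\int\psi_z\,d\nu=1+q\int f_z\,d\nu^*,\qquad \Phi_\theta(z)=1+qf_z(\theta).\tag{B.3}
$$
By Jensen's inequality, $\int\psi_z\,d\nu\ge\Phi_\theta(z)$ for $z<1$, and the reverse inequality holds for $z>1$. Now (B.2) gives $\operatorname{cost}(\varepsilon)\ge L_\theta(\varepsilon)$.

If the scheme has overlap $\theta_0$, then $\mathbb Et_k^2=q/k+(1-1/k)q\theta_0$. Hence $\int t^2\,d\nu=q\theta_0$ and $\theta=\theta_0$. ∎

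## Appendix C. Proofs of Thms. 8 and 9

### C.1 Proof of Thm. 8

Put $n=2+\eta$, and first suppose $q\ge1/n$, so that $c=nq\ge1$. For any $\theta\in[q,1]$, let $\Delta(z)=\Phi_\theta(z)-z^{-c}$. The bound $L_\theta(\varepsilon)\le c\varepsilon$ holds for all $\varepsilon$ if and only if
$$
\Delta\le0\ \text{ on }(0,1]\qquad\text{and}\qquad\Delta\ge0\ \text{ on }[1,\infty).\tag{C.1}
$$

Write $p=1-\theta$, $d(z)=p+\theta z$ and $g(z)=p+n\theta z+spz^2$. Differentiation gives $\Phi_\theta'(z)=-qz^{-2}g(z)d(z)^{-n}$. Therefore
$$
\Delta'(z)=cz^{-c-1}\big(1-W(z)\big),\qquad W(z)=\frac{z^{c-1}g(z)}{n\,d(z)^n}.
$$
Note that $\Delta(1)=0$ and $W(1)=1$. Next, $zW'/W=C/(gd)$ for the polynomial
$$
C(z)=\big((c-1)g+zg'\big)d-n\theta zg=c_0+c_1z+c_2z^2+c_3z^3.
$$
Expanding gives
$$
c_0=(c-1)p^2,\qquad c_1=(c-1)(n+1)\theta p,\qquad c_3=(c-s)s\theta p,
$$
and
$$
C(1)=\eta(1-\theta)-n^2(\theta-q).
$$
Since $n^2+\eta=(\eta+1)(\eta+4)$, we have $C(1)=0$ exactly when $\theta=\theta^*$.

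**Part (a).** Take $\theta=\theta^*$. Then
$$
C(z)=(1-z)h(z),\qquad h(z)=c_0+(c_0+c_1)z-c_3z^2.
$$
Because $c\ge1$ and $1\le s\le n+1$, we have $c_0,c_1\ge0$ and $c_3\le c_1$. Thus $h\ge0$ on $[0,1]$. On $[1,\infty)$, either $h\ge0$ throughout, or $h$ is concave and changes sign once.

So $W$ is nondecreasing up to $W(1)=1$. After that it is nonincreasing, and possibly increasing from some later point on. Hence there is a $z_1\in[1,\infty]$ such that $W\le1$ before $z_1$ and $W\ge1$ after it.

It follows that $\Delta$ is nondecreasing before $z_1$ and nonincreasing after it. Since $\Delta(1)=0$ and $\lim_{z\to\infty}\Delta(z)=1-q/\theta\ge0$, condition (C.1) holds.

Now let $q\le1/n$ and $w=nq$. For fixed $\theta$, the quantity $\Phi_\theta-1$ is proportional to $q$. The case $q=1/n$ therefore gives
$$
\Phi_{\theta^*}(e^{-\varepsilon})\le1-w+we^\varepsilon,\qquad
\Phi_{\theta^*}(e^{\varepsilon})\ge1-w+we^{-\varepsilon}\ge\frac1{1-w+we^\varepsilon}.
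$$
This proves (a).

**Part (b).** By (B.3), $\Phi_\theta(z)$ is strictly increasing in $\theta$ for every $z\ne1$. By Thm. 7, every scheme therefore satisfies
$$
\operatorname{cost}(\varepsilon)\ge\log\Phi_q(e^{-\varepsilon})
=\log\frac{1-q+qe^\varepsilon}{(1-q+qe^{-\varepsilon})^s}.\tag{C.2}
$$
Divided by $\varepsilon$, the right-hand side tends to $nq$ as $\varepsilon\to0$ and to $1$ as $\varepsilon\to\infty$.

**Part (c).** By Thm. 7, the overlap $\theta$ of such a scheme satisfies (C.1). Since $\Delta(1)=\Delta'(1)=0$, this forces $\Delta''(1)=-cW'(1)=0$. Thus $C(1)=0$ and $\theta=\theta^*$. ∎

### C.2 Proof of Thm. 9

The first claim follows from Thms. 6 and 7.

The first term of (3.1) is strictly increasing in $\theta$ and the second is strictly decreasing. Their difference is $\log[\Phi_\theta(e^{-\varepsilon})\Phi_\theta(e^\varepsilon)]$. Put $\pi(u)=(1-q+qe^u)(1-q+qe^{-u})$, which exceeds one for $u\ne0$. The difference equals $-\eta\log\pi(\varepsilon)$ at $\theta=q$ and $\log\pi((2+\eta)\varepsilon)$ at $\theta=1$. For $\eta>0$ it therefore has a unique zero in $(q,1)$, and that zero minimizes (3.1).

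For the uniform bound, take $\theta=(1+q)/2$. Then $\Phi_\theta(e^{-\varepsilon})\le e^\varepsilon(1-\theta)^{-s}$ and $\Phi_\theta(e^\varepsilon)\ge1-r\ge(1-q)/2$.

For the asymptotic formula, (C.2) gives the lower bound. For the upper bound, take $r=1-e^{-\varepsilon/2}$ and $\theta=q/r$. The second term of (3.1) is then at most $\varepsilon/2$, while $\Phi_\theta(e^{-\varepsilon})=(1+o(1))\,qe^\varepsilon(1-q)^{-s}$. ∎

## Appendix D. Proofs for Section 3.5

We use the conditioning and notation of Appendix A.

### D.1 Proof of Cor. 10

Let $H_\lambda(P\|P')=\sup_E\,(P(E)-\lambda P'(E))$. The integral representation of $f$-divergences (Sason and Verdú, 2016) gives
$$
e^{(\alpha-1)D_\alpha(P\|P')}-1=\alpha(\alpha-1)\int_1^\infty
\Big(\lambda^{\alpha-2}H_\lambda(P\|P')+\lambda^{-\alpha-1}H_\lambda(P'\|P)\Big)\,d\lambda .
$$
Appendix A uses only the closeness of the pair $P,P'$. Together with Thm. 8(a), it shows that for every $\lambda\ge1$, both $H_\lambda(A\|A')$ and $H_\lambda(A'\|A)$ are at most $qm\,[H_\lambda(P\|P')+H_\lambda(P'\|P)]$. Integrating gives
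$$
e^{(\alpha-1)D_\alpha(A\|A')}-1\le qm\Big(e^{(\alpha-1)D_\alpha(P\|P')}+e^{(\alpha-1)D_\alpha(P'\|P)}-2\Big),
$$
and the same holds with $A,A'$ exchanged.

Joint convexity of $e^{(\alpha-1)D_\alpha}$ bounds the right-hand side by $2qm(e^{(\alpha-1)\varepsilon}-1)$. It also allows us to remove the conditioning on the pool. The last inequality of the corollary follows from $2q\le1$ and $m\ge1$. ∎

### D.2 Proof of Thm. 11

By $(\varepsilon_1,\delta_1)$-closeness, $\gamma+(1-\gamma)T_P$ and $\gamma+(1-\gamma)T_{P'}$ are within a factor $\ell$ of each other. Fix an event $E$, and put
$$h=\mathbf 1_E\,\varphi'(1-T_P),\qquad h_\theta=\mathbf 1_E\,\varphi'(1-T_{P_\theta}).$$
Both functions take values in $[0,m]$. By (2.1),
$$
\kappa_-h\le h_\theta\le\kappa_+h,\qquad
\kappa_-=(1-\theta+\theta\ell)^{-s},\quad\kappa_+=(1-\theta+\theta/\ell)^{-s}.
$$
Applying $(\varepsilon,\delta)$-closeness to $h_\theta/m$ and to $h/m$ gives, respectively,
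$$
\begin{aligned}
A_{P_\theta}(E)&\le a\int h_\theta\,dP+\theta m\delta\le a\kappa_+A(E)+\theta m\delta,\\
A_{P_\theta}(E)&\ge\kappa_-\int h\,dP_\theta\ge b\kappa_-A(E)-\kappa_-e^{-\varepsilon}\theta m\delta .
\end{aligned}
$$
Thus $A'(E)\le UA(E)+qm\delta$ and $A'(E)\ge VA(E)-\kappa_-e^{-\varepsilon}qm\delta$. Since $V\ge\kappa_-e^{-\varepsilon}$, the privacy guarantee follows.

For the last claim, $a\kappa_+$ is a strictly convex function of $\theta$ that equals one at $\theta=0$. Hence $U=1+q(a\kappa_+-1)/\theta$ is strictly increasing in $\theta$. At $\theta=1$ we have $UV=\pi(\varepsilon+s\log\ell)>1$, with $\pi$ as in C.2. By continuity, $\max\{U,1/V\}=U$ for $\theta$ near one, so lowering $\theta$ slightly improves the bound. ∎

## Appendix E. Proof of Thm. 13

**Parts (a) and (b).** Let $G,\widetilde G$ satisfy (A.2). We compare $A_G$ with $(A_G+A_{\widetilde G})/2$. The symbol returned when $K=0$ has the same probability under both.

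Put $t_0=1/q-2$, so that $\theta t_0=2(1-\theta)$. Let $T_0=t_0/\mu$ in case (a) and $T_0=t_0/(k+2t_0)$ in case (b). Consider an output $y$ with $T=T_G(y)\le T_0$. For $|u|<1$, define
$$
\Lambda(u)=-\mu T\theta u\quad\text{in case (a)},\qquad
\Lambda(u)=(k-1)\log\Big(1-\frac{\theta uT}{1-T}\Big)\quad\text{in case (b)}.
$$
In both cases $\Lambda'\ge-\theta t_0$. In case (b) this follows from $-\Lambda'(u)\le\theta kT/(1-2T)$.

For $0<z<2$, let $\chi(z)=(1-\theta+\theta/z)e^{\Lambda(z-1)}$. By (A.1) and (A.2), the density ratio $dA_{\widetilde G}/dA_G$ at $y$ is at most $\chi(e^{-\varepsilon})$. If $e^\varepsilon<2$, it is also at least $\chi(e^\varepsilon)$.

The function
$$
F(u)=\log(1+(1-\theta)u)-\log(1-u)+\Lambda(u)
$$
vanishes at zero. The inequality between the harmonic and arithmetic means gives
$$
F'(u)\ge\frac1{u+1/(1-\theta)}+\frac1{1-u}-2(1-\theta)\ge\frac{4(1-\theta)}{2-\theta}-2(1-\theta)\ge0 .
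$$
Now $F(z-1)=\log\big(z\chi(z)/(2-z)\big)$. Hence $(1+\chi(z))/2\le1/z$ for $z\le1$, and the reverse inequality holds for $1\le z<2$.

The density of $(A_G+A_{\widetilde G})/2$ with respect to $A_G$ therefore lies in $[e^{-\varepsilon},e^\varepsilon]$ at $y$. When $e^\varepsilon\ge2$, the lower bound is immediate because this density is at least $1/2$.

On the remaining outputs, both $T_G$ and $T_{\widetilde G}$ exceed $(1-\theta)T_0$. Each is uniformly distributed under its own law. So under either output law, these outputs have probability at most $\varphi(1-(1-\theta)T_0)$. In case (a) this equals
$$e^{-(1-\theta)t_0}\le e^{4-1/q}.$$
In case (b) it is at most
$$
\exp\Big(-(1-\theta)t_0+\frac{2t_0^2}{k}\Big)\le e^{6-1/q}.
$$

This proves both claims for $\delta=0$. For $\delta>0$, apply the decomposition of Appendix A. Conditioning on no run using the second component replaces $\mu$ by $\mu(1-\theta\delta)$ and leaves a fixed $k$ unchanged. The bounds just proved therefore still apply, and the decomposition adds at most $r\kappa\le q\delta\,\mathbb EK$.

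**Part (c).** Let $z=e^{-q}$, $t=(1+q)^2/q$ and $T=t/\mu$. Let $Q$ output score $1$ with probability $T$ if $x$ is absent and $zT$ if $x$ is present, and score $0$ otherwise. For large $\mu$ this mechanism is $q$-DP.

Let $E$ be the event that tuning does not return score $1$. On the empty dataset, $E$ has probability $e^{-t}$. On $\{x\}$, the expected number of runs receiving $x$, given $K$, is $qK$. By Jensen's inequality, under every scheme $E$ has probability at least
$$
\mathbb E\Big[\big((1-zT)^q(1-T)^{1-q}\big)^K\Big]\ \longrightarrow\ e^{-t+tq(1-z)}\qquad(\mu\to\infty).
$$
Since $1-z\ge q/(1+q)$, we have $tq(1-z)\ge q+q^2$. An $(\varepsilon,\beta)$-DP guarantee with $\varepsilon=q$ therefore requires
$$
\beta\ge e^{-t}\big(e^{q+q^2}-e^q\big)-o(1)\ge q^2e^{-2-1/q}-o(1).\qquad∎
$$
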